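# The Token Price of Inter-Step Parallel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-step parallel optimizers such as EIPO treat a training trajectory as the root of a nonlinear system and find it in fewer rounds than there are steps. Every additional sweep re-reads mini-batches. We ask how many passes over the data an $s$-fold speedup must cost when the root is wanted to residual $\varepsilon$. The answer has four parts. (i) For SGD and deterministic solvers, the worst-case cost is $(1+o(1))\log(1/\varepsilon)/\theta_s$ passes, where $\theta_s$ solves an explicit scalar equation. The lower bound covers every adaptive schedule and every preconditioner built from gradients. (ii) For Lipschitz updates, the identity preconditioner attains this cost. For smooth losses, convex or not, a new corrector with one extra buffer attains it. (iii) Above an explicit speed limit, the cost is at least a power of $1/\varepsilon$. For general $L$-smooth losses and a small learning rate $\eta$, the limit is $0.431/(\eta L)$, only 17% above what the identity reaches. (iv) Randomization raises the accuracy gained per pass from a factor of about $1/(\eta Ls)$ to about $1/(\eta L\sqrt s)$, and no further. Every speedup above one still requires $\Omega(\log(1/\varepsilon))$ passes, also for momentum SGD and Adam.

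## 1 Introduction

Serial SGD takes $T$ rounds and reads each of its $T$ mini-batches once. Let $g_t$ be the update computed from batch $t$. EIPO [1] instead searches for a zero of the residuals

$$R_t(\hat w)=w_0-\sum_{u<t}g_u(\hat w_u)-\hat w_t,\qquad 0\le t\le T, \tag{1}$$

by sweeping a sliding window with a preconditioned fixed-point iteration.

**Why tokens matter.** The theory in [1] recovers the root through repeated sweeps. Its experiments report speedups at nearly the token consumption of serial training. Several of the reported iteration counts, such as $715=\lceil5000/7\rceil$ and $48=\lceil1000/21\rceil$, correspond to one read per batch. We study the range between these two regimes:

> *How many times must the data be read to solve (1) to accuracy $\varepsilon$ in $T/s$ rounds, and how much of this cost can a preconditioner save?*

**Our approach.** Errors in a sliding window have a geometric profile. They shrink by a factor $e^{-\theta}$ per sweep and grow by a factor $z(\theta)$ per step along the window. The window can therefore advance $s$ steps per round when $z(\theta)^s\le e^\theta$. We determine the best possible $z$. We then prove that the same balance constrains every deterministic solver, whether or not it uses a window.

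**How this differs from counting rounds.** A bound on rounds alone lets the solver read every batch in every round. A bound on work up to logarithmic factors cannot distinguish one pass from $\log(1/\varepsilon)$ passes. Our question concerns that factor, and we determine its leading constant.

Our contributions are the following.

1. We find the exact asymptotic trade-off between speedup, tokens and accuracy for deterministic solvers (Theorem 4.1).
2. We attain it with a sliding window and an explicit corrector (Theorems 4.3 and 4.4).
3. We prove a logarithmic lower bound for randomized solvers that also covers momentum SGD and Adam (Theorem 4.5).
4. For SGD at large speedups, we match that bound in its leading term (Theorem 4.6).

## 2 Related Work

**Inter-Step Parallelism.** Iterating across many steps at once goes back at least to Bellen and Zennaro [4]. Sliding-window Picard iteration was applied to diffusion sampling in [3] and to training in PASO [2] and EIPO [1]. Multigrid [9] and Broyden [10] solvers are recent alternatives. Picard analyses in parallel sampling [5, 6] use $O(\log(1/\varepsilon))$ sweeps per block, so the order of our upper bound for Lipschitz updates is known. We know of no earlier lower bound on passes and no determination of the constant.

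**Limits of Time-Parallel Methods.** Kung [12] bounded the speedup of rational recurrences in an algebraic model. Nevanlinna [11] showed that linear acceleration of Picard iteration gains little on linear problems. Recent work [7, 8] relates the conditioning of the trajectory problem to the stability of the dynamics. We allow arbitrary computation between gradient evaluations. We also ask only for a small residual, which is attainable even for chaotic dynamics.

**Oracle Lower Bounds.** Our adversary is a resisting oracle [19]. Woodworth and Srebro [21] adapt each component of a finite sum to the order in which it is queried, and separate deterministic from randomized methods. Hidden random directions are standard in parallel lower bounds [22]. The closest work technically is that of Drori and Taylor [20] on minimizing a single function. Our hard smooth losses adapt their extension functions, and our recursion (9) is their condition (20) in other variables. We add an online coupling of $T$ such losses and a potential that charges each read the same price under any schedule.

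**Acceleration.** Our smooth corrector combines Peaceman–Rachford splitting [16] with the weighted off-by-one inequality of [15]. Its rate has the form of the triple momentum rate [14]. Acceleration for a gradient plus a monotone operator is known up to constants [17]. Exponentially weighted norms are due to Bielecki [13], and our randomized corrector uses the SVRG estimator [18].

## 3 Preliminary

**Instances.** For SGD, $g_t=\eta\nabla f_t$, where $f_t$ is the loss on batch $t$. We assume $\|\nabla f_t\|\le G$ and measure lengths in units of $\eta G$, so that $\|g_t\|\le1$. Norms are Euclidean. Fix $0\le\ell\le c<1$. We use two classes of such bounded maps.

- $\mathrm{Lip}(c)$: each $g_t$ is $c$-Lipschitz. This is Assumption 4.5 of [1] for memoryless updates.
- $\mathrm{Grad}(c,\ell)$: $g_t=\nabla\varphi_t$, where $\varphi_t+\frac\ell2\|\cdot\|^2$ and $\frac c2\|\cdot\|^2-\varphi_t$ are convex.

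With $c=\eta L$, general $L$-smooth losses give $\mathrm{Grad}(c,c)$ and convex ones give $\mathrm{Grad}(c,0)$. Both are contained in $\mathrm{Lip}(c)$.

The step $w\mapsto w-g_t(w)$ is $\alpha$-Lipschitz, with $\alpha=1+c$ for Lip and $\alpha=1+\ell$ for Grad. For Grad we write $h=c+\ell$, so $h<\alpha$.

**Solvers.** A solver knows $w_0$, $T$, $\varepsilon$ and the class. In each *round* it submits a list of pairs $(t,x)$ and receives each $g_t(x)$, together with $\varphi_t(x)$ in the gradient case. Each pair is one *read*. All other computation is free.

A solver limited to $T/s$ rounds and $rT$ reads has *speedup* $s$ and uses $r$ *passes*. Thus $r$ is its token consumption relative to serial training. On every instance it must output an *$\varepsilon$-root*, meaning a sequence $\hat w$ with $\max_t\|R_t(\hat w)\|\le\varepsilon$. A randomized solver must do so with probability at least $2/3$. We write $\Lambda=\log(1/\varepsilon)$.

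## 4 Proposed Method

### 4.1 The Exchange Rate

Define

$$z(\theta)=\begin{cases}1+ce^\theta&\text{for }\mathrm{Lip}(c),\\[4pt] 1+\ell+(c+\ell)\,\dfrac{(e^\theta-1)^2}{2e^\theta-1}&\text{for }\mathrm{Grad}(c,\ell).\end{cases} \tag{2}$$

Put $\chi=\log z$. The *speed limit* is $s^*=\sup_{\theta>0}\theta/\chi(\theta)$. For $1<s<s^*$, let $\theta_s$ be the largest solution of $\theta=s\chi(\theta)$.

**Theorem 4.1 (Exact token price; proof in App. A.3 and A.4).** *Fix one of the classes and $s>1$. There is a constant $C$, depending only on these, such that the following hold for $\varepsilon\le1/C$ and $T\ge C\Lambda^2$.*

*(a) If $s<s^*$, Algorithm 1 finds an $\varepsilon$-root with speedup $s$, in any dimension, using*
$$r\le\Lambda/\theta_s+C\sqrt\Lambda .$$

*(b) If $s<s^*$, every deterministic solver with speedup $s$ in dimension at least $(r+2)T+2$ has*
$$r\ge\Lambda/\theta_s-C\log\Lambda .$$

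*(c) If $s>s^*$, every such solver has $\min\{r,T\}\ge\varepsilon^{-1/C}$.*

**Remark 4.2.** Asymptotically, one more pass divides the best achievable residual by $e^{\theta_s}$. A solver with $p$ reads per round has $r\le p/s$, so it needs $p\ge(1-o(1))s\Lambda/\theta_s$. This is the window size that Algorithm 1 uses. By (c), no token budget allows a speedup above $s^*$ once $\varepsilon<T^{-C}$.

### 4.2 A Sliding Window That Attains It

Number the slots of a window $0,\dots,p-1$, and put

$$\|x\|_z^2=\sum_{t<p}z^{-2t}\|x_t\|^2 .$$

Given an *anchor* $v$, let $w^*$ be the serial trajectory that starts from $v$ at slot $0$. A *corrector with factor $\nu$* maps any guess $x$ to some $x'$ with $\mathbb E\|x'-w^*\|_z^2\le\nu^2\|x-w^*\|_z^2$. We set $g_t=0$ for $t<0$ and $t\ge T$. These maps cost no reads.

> **Algorithm 1.** Inputs: an $n$-round corrector, a stride $b$, and a window size $p$ divisible by $b$.
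>
> 1. Place the window on steps $-p,\dots,-1$. Set the anchor and all guesses to $w_0$.
> 2. While the window starts before step $T$:
>    - Apply the corrector to obtain $x'$.
>    - Output the first $b$ entries of $x'$ as entries of $\hat w$.
>    - Read their updates in one round and subtract them from the anchor.
>    - Slide by $b$ steps, filling the new slots with the anchor.
> 3. Output the anchor as $\hat w_T$.

**Theorem 4.3 (Sliding; proof in App. A.3).** *Let $z>\alpha$ and $\Gamma=1+c\,[(z^2-1)(1-\alpha^2/z^2)]^{-1/2}$. If $\Gamma z^b\nu\le\frac12$, then*
$$\big(\mathbb E\|R_t(\hat w)\|^2\big)^{1/2}\le p^2z^{b-p}\quad\text{for all }t .$$

Fix $\theta>0$, and put $\rho=e^{-\theta}$ and $z=z(\theta)$. Let $S$ be the shift, with $(Sx)_t=x_{t-1}$ and $(Sx)_0=0$. Write $g(x)=(g_t(x_t))_t$. Superscripts count sweeps, and $x^0$ is the guess.

**Identity corrector.** This is the choice $\mathcal Z=-I$ of [1]:

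$$x^{k+1}_t=v-\sum_{u<t}g_u(x^k_u). \tag{3}$$

**Reflected corrector.** For Grad, put $\sigma=1-\rho^2$, $\bar v=(\alpha^tv)_t$, and

$$M=I+hS(I-\alpha S)^{-1},\qquad U=(\sigma M-I)(\sigma M+I)^{-1}.$$

Iterate

$$\begin{aligned}\gamma^k&=\big(g(x^k)+\ell x^k\big)/h, & y^k&=x^k-\gamma^k,\\ u^{k+1}&=\sigma\bar v+U(u^k-2\gamma^k-\sigma\bar v),\qquad & x^{k+1}&=\rho^2y^k+u^{k+1},\end{aligned} \tag{4}$$

starting from $u^0=x^0-\rho^2y^0$. Only $x$ and $u$ are kept between sweeps. Applying $U$ takes one first-order linear recursion along the window, which is a prefix scan.

**Theorem 4.4 (Correctors; proof in App. A.2).** *After $n$ sweeps, (3) has factor $\rho^n$ on $\mathrm{Lip}(c)$, and (4) has factor $\sqrt2\rho^n/(1-\rho)$ on $\mathrm{Grad}(c,\ell)$.*

### 4.3 Randomized Solvers and Other Optimizers

Consider an optimizer $w_t=w_0-\Psi_t(g_0,\dots,g_{t-1})$, where $\Psi_t$ applies one odd scalar function to the history of each coordinate. Its residual is (1) with the sum replaced by $\Psi_t(g_0(\hat w_0),\dots,g_{t-1}(\hat w_{t-1}))$.

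For $\mu\in(0,1]$, call the optimizer *$\mu$-responsive* if a history with a single nonzero entry $a\in(0,1]$ always gives $\Psi_t\ge\mu a$. SGD and heavy-ball SGD have $\mu=1$. Adam has $\mu=\min\{1,(1-\beta_1)/(G+\epsilon_{\rm Adam})\}$, because its first step after such an entry is at least $\mu a$ and its later steps have the same sign.

**Theorem 4.5 (Randomized lower bound; proof in App. A.5).** *There is an absolute constant $C$ with the following property. Let $m$ be an integer with $1\le m<s$ and $c\sqrt m\le1$. For any $\mu$-responsive optimizer, a randomized solver with speedup $s$ on $\mathrm{Grad}(c,c)$ in all dimensions needs*
$$r\ge\Big(1-\frac ms\Big)\frac{\Lambda-\log(C/\mu)}{\log\big(C/(\mu c\sqrt m)\big)} .$$

**Theorem 4.6 (Randomized price for SGD; proof in App. A.6).** *For every $\xi>0$ there is $s_0$ such that the following holds whenever $s\ge s_0$ and $cs\le1/16$. Put $\vartheta=\log\frac1{c\sqrt s}$. Let $\varepsilon\to0$ with $\log T=o(\Lambda)$ and $\Lambda=o(T)$. Then, on both $\mathrm{Lip}(c)$ and $\mathrm{Grad}(c,c)$, the least number of passes of a randomized solver with speedup $s$ in all dimensions eventually lies between $(1-\xi)\Lambda/\vartheta$ and $(1+\xi)\Lambda/\vartheta$.*

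**Remark 4.7.** Taking $m=1$ in Theorem 4.5 shows that any fixed speedup above one costs $\Omega(\Lambda)$ passes. Randomization can nevertheless save an unbounded factor. If $s\to\infty$ with $cs$ fixed, then $\theta_s$ stays bounded while $\vartheta\ge\frac12\log s$.

## 5 Consequences

### 5.1 Numerical Values

Table 1 evaluates (2) in the limit $c=\eta L\to0$ with $s\eta L$ fixed.

**Table 1: The factor $e^{\theta_s}$ by which one more pass reduces the optimal residual.** A dash marks a speedup above the limit.

| $s\eta L$ | 0.01 | 0.1 | 0.3 | 0.4 | 1 | Limit $s^*\eta L$ |
|---|---|---|---|---|---|---|
| Lipschitz updates | 647 | 35.8 | 5.94 | – | – | $1/e\approx0.368$ |
| Smooth losses | 648 | 36.5 | 6.90 | 3.68 | – | $0.431$ |
| Smooth convex losses | 1460 | 91.9 | 22.1 | 15.0 | 4.40 | $\infty$ |

The constant $0.431$ is $\max_{x>1}(2x-1)\log x/(2x^2-2x+1)$.

### 5.2 What Preconditioning Can Save

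Under a Lipschitz assumption alone, the identity corrector is optimal in the leading term. Anderson acceleration cannot improve it, even with unlimited history.

The first row of Table 1 is also a guarantee for the identity corrector on smooth losses, where the second row is the optimum. The two rows nearly coincide away from the speed limit, and the limits differ by a factor of $1.172$. Larger deterministic gains in the worst case require further structure, such as a smaller bound $\ell$ on negative curvature.

### 5.3 Limitations and Discussion

Our lower bounds are worst-case statements in high dimension, with a different loss for each batch. They concern solving (1) rather than final model quality, so they do not contradict the measurements in [1]. They do rule out a general guarantee of accurate root recovery at matched token consumption.

The exact constants are proved for plain SGD with a constant learning rate. For momentum and Adam we prove only Theorem 4.5, and we do not treat weight decay. We count gradient evaluations and have not measured wall-clock time.

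## 6 Conclusion

Below the speed limit, an $s$-fold inter-step speedup of SGD costs $(1+o(1))\log(1/\varepsilon)/\theta_s$ passes for deterministic solvers. A sliding window with at most one extra buffer achieves this cost. Random subsampling can lower the coefficient but cannot remove the logarithm. The exact coefficient for momentum methods remains open.

## A Proof Appendix

Auxiliary symbols are local to each subsection.

### A.1 Properties of $\chi$

For Lip, $\chi(u)=\log(1+ce^u)$ is convex and increasing on all of $\mathbb R$.

For Grad, write $\kappa(\theta)=(e^\theta-1)^2/(2e^\theta-1)$. For $\beta\in(0,\frac12)$ and $u\in\mathbb R$, let $\kappa_\beta(u)$ be the larger root of $(\beta+\kappa)(1+\kappa)=\beta(1-\beta)e^{2u}$. Explicitly,

$$\kappa_\beta(u)=-\tfrac{1+\beta}2+\sqrt{\tfrac{(1-\beta)^2}4+\beta(1-\beta)e^{2u}} .$$

Put $\chi_\beta=\log(\alpha+h\kappa_\beta)$. Since $h<\alpha$, the function $\alpha+h\kappa_\beta$ is a positive constant plus a log-convex function. Hence $\chi_\beta$ is convex.

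With $x=e^\theta>1$ and $\kappa=\kappa(\theta)$, expansion gives

$$(\beta+\kappa)(1+\kappa)-\beta(1-\beta)x^2=x^2\Big(\beta-\frac{x-1}{2x-1}\Big)^2 .$$

So $\chi_\beta(\theta)\le\chi(\theta)$, with equality at $\beta(\theta)=(x-1)/(2x-1)$. Thus $\chi=\max_\beta\chi_\beta$ is convex on $(0,\infty)$.

Fix $\theta>0$, and put

$$A=\chi'(\theta),\qquad P=A\theta-\chi(\theta).$$

The function $\chi_{\beta(\theta)}$ touches $\chi$ from below at $\theta$, so the two have the same tangent there. For all $u\in\mathbb R$ we obtain

$$\chi(u)\ge Au-P\ \ \text{(Lip)},\qquad \chi_{\beta(\theta)}(u)\ge Au-P\ \ \text{(Grad)}. \tag{5}$$

As $\theta\to\infty$, $\chi(\theta)-\theta$ tends to $\log c$ for Lip and to $\log(h/2)$ for Grad. Both limits are negative. This has three consequences.

- We have $0<A\le1$ and $s^*>1$.
- For $1<s<s^*$, the concave function $\theta-s\chi(\theta)$ is positive somewhere and tends to $-\infty$. So $\theta_s$ exists and $\chi'(\theta_s)>1/s$.
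- If $s^*<\infty$, then $\chi(0)>0$ and the supremum defining $s^*$ is attained. At a maximizer, $A=1/s^*$ and $P=0$.

### A.2 Proof of Theorem 4.4

All norms and inner products here are weighted, so $\|S\|\le1/z$. For (3), the error is multiplied in each sweep by at most $c\|S(I-S)^{-1}\|\le c/(z-1)=\rho$. It remains to treat (4).

**Step 1: $\|U\|\le\rho$.** Since $z>\alpha$, the map $\xi\mapsto1+h\xi/(1-\alpha\xi)$ sends the disc $|\xi|\le1/z$ onto the disc with diameter

$$\Big[1-\frac h{z+\alpha},\ 1+\frac h{z-\alpha}\Big].$$

We have $z-\alpha=h\kappa$ with $\kappa=(1-\rho)^2/(\rho(2-\rho))$. So the right endpoint equals $(1-\rho)^{-2}$. Next,

$$\frac{(1+\rho)^2}{\rho(2+\rho)}-\kappa=\frac{6-2\rho^2}{4-\rho^2}\le\frac32\le\frac{2\alpha}h .$$

Hence the left endpoint, which is $1-1/(\kappa+2\alpha/h)$, is at least $(1+\rho)^{-2}$.

After multiplication by $\sigma$, the disc therefore lies in the disc with diameter $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. This is the set $\{\omega:|\omega-1|\le\rho|\omega+1|\}$.

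Von Neumann's inequality states that $\|F(X)\|\le\max_{|\xi|\le1}|F(\xi)|$ for a Hilbert-space contraction $X$ and a function $F$ analytic near the closed unit disc. Applying it to $X=zS$ gives $\|U\|\le\rho$.

**Step 2: the fixed point.** Define $\gamma^*$ and $y^*$ from $x^*=w^*$ as in (4), and put $u^*=x^*-\rho^2y^*$. The serial recursion reads $w^*_{t+1}=\alpha w^*_t-h\gamma^*_t$, so $y^*=\bar v-M\gamma^*$. Consequently,

$$u^*-\sigma\bar v=-(\sigma M-I)\gamma^*,\qquad u^*-2\gamma^*-\sigma\bar v=-(\sigma M+I)\gamma^* .$$

These values form a fixed point of (4). From now on, $x^k,y^k,\gamma^k,u^k$ denote deviations from it. Step 1 gives $\|u^{k+1}\|\le\rho\|u^k-2\gamma^k\|$.

**Step 3: a Lyapunov function.** The function $h^{-1}\sum_tz^{-2t}\big(\varphi_t(x_t)+\frac\ell2\|x_t\|_2^2\big)$ is convex and 1-smooth in the weighted norm. Subtract its tangent at $w^*$ and move $w^*$ to the origin. The resulting function $F$ has $F(0)=0$, $\nabla F(0)=0$ and $\nabla F(x^k)=\gamma^k$.

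Every convex 1-smooth function satisfies [23, Theorem 2.1.5]

$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\|\nabla F(x')-\nabla F(x)\|^2 .$$

For $D_k=F(x^k)-\frac12\|\gamma^k\|^2$, this gives

$$0\le D_k\le\langle\gamma^k,y^k\rangle,\qquad D_k-D_{k-1}\le\langle\gamma^k,y^k-y^{k-1}\rangle .$$

Combine the two upper bounds with weights $1-\rho^2$ and $\rho^2$. Since $y^k-\rho^2y^{k-1}=u^k-\gamma^k$ for $k\ge1$,

$$4(D_k-\rho^2D_{k-1})\le4\langle\gamma^k,u^k-\gamma^k\rangle=\|u^k\|^2-\|u^k-2\gamma^k\|^2 .$$

Thus $E_k=4D_k+\|u^k-2\gamma^k\|^2$ satisfies $E_k\le\rho^2E_{k-1}$.

Initially, $u^0-2\gamma^0=\sigma y^0-\gamma^0$ and $\langle\gamma^0,y^0\rangle\ge0$. Hence

$$E_0\le4\langle\gamma^0,y^0\rangle+\|y^0\|^2+\|\gamma^0\|^2\le2\|x^0\|^2 .$$

Using $\|y^k\|\le\|x^k\|$, we get

$$\|x^{k+1}\|\le\rho^2\|x^k\|+\sqrt2\rho^{k+1}\|x^0\| .$$

Induction gives $\|x^k\|\le\sqrt2\rho^k\|x^0\|/(1-\rho)$. ∎

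### A.3 Proofs of Theorems 4.3 and 4.1(a)

**Theorem 4.3.** Consider one stage, that is, one iteration of the loop. Let $E$ and $E'$ be the weighted distances to $w^*$ before and after the corrector. Let $v_t=v-\sum_{u<t}g_u(x'_u)$. For $t\le b$, Cauchy–Schwarz gives

$$\|v_t-w^*_t\|\le c\sum_{u<b}\|x'_u-w^*_u\|\le\frac{cz^bE'}{\sqrt{z^2-1}} . \tag{6}$$

The residual at an output slot is $v_t-x'_t$, so its norm is at most $\Gamma z^bE'$. Also $R_T=0$.

After the slide, the error has three sources.

- Renumbering the retained slots gives at most $z^bE'$.
- Restarting the reference trajectory from $v_b$ moves it by at most $\alpha^t\|v_b-w^*_b\|$ at the new slot $t$. By (6), this contributes at most $(\Gamma-1)z^bE'$.
- Each new slot is within $p$ of the new reference, because $\|g_t\|\le1$. These slots contribute at most $p^2z^{b-p}$.

Thus $E_{\rm new}\le\Gamma z^bE'+p^2z^{b-p}$. In root mean square, $\Gamma z^bE'$ is at most half of $E$. Initially $E=0$, so by Minkowski's inequality the root mean square of $E$ never exceeds $2p^2z^{b-p}$. The residual bound follows. ∎

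**Theorem 4.1(a).** Take $\theta=\theta_s-\Lambda^{-1/2}$. By A.1, $\theta-s\chi(\theta)=\Omega(\Lambda^{-1/2})$. Put $b=\lceil s(n+1)\rceil+1$. Theorem 4.4 gives

$$\Gamma z^b\nu=O\big(e^{-n(\theta-s\chi(\theta))}\big),$$

which is at most $\frac12$ for some $n=O(\sqrt\Lambda)$.

Let $p$ be the least positive multiple of $b$ with $p^2z^{b-p}\le\varepsilon$. Then $p\le\Lambda/\chi(\theta)+O(\sqrt\Lambda)$. Each batch lies in $p/b$ windows, so the number of times it is read is at most

$$\frac{np}b+1\le\frac ps+1\le\frac\Lambda{\theta_s}+O(\sqrt\Lambda).$$

The number of rounds is at most

$$(n+1)\,\frac{T+p+b}{b}\le\frac Ts-\frac T{sb}+p+b .$$

This is at most $T/s$ when $T\ge C\Lambda^2$. ∎

### A.4 Proof of Theorem 4.1(b) and (c)

The adversary creates one direction per round. Batch $t$ pushes the trajectory along the directions of the rounds in which it is read. If the batch is read only a few times, some of these pushes are large in relative terms. A logarithmic potential turns this into a bound on the total number of reads.

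**Step 1: parameters.** Fix $\theta>0$ with $P\ge0$, where $A$ and $P$ are as in A.1. Fix an integer $N\ge2$, and put

$$\delta=4\sqrt N\,\varepsilon,\qquad\zeta=\frac1{6N},\qquad\tau=\frac\delta\zeta=24N^{3/2}\varepsilon .$$

We construct maps with $\|g_t\|\le4\sqrt N$ and consider $\delta$-roots. Rescaling lengths by $4\sqrt N$ turns these into admissible maps and $\varepsilon$-roots. Take $w_0=0$. We may assume that the solver stops with an output after $K\le T/s$ rounds and at most $rT$ reads, whatever answers it receives.

Let $r_t$ be the number of rounds in which batch $t$ is read. Its mean $\bar r$ satisfies $\bar r\le r_0:=\min\{r,T\}$. We will prove

$$Pr_0+C\log N+\frac{\Lambda r_0}N\ \ge\ \Big(A-\frac1s\Big)\Lambda, \tag{7}$$

where $C$ depends only on the class and $\theta$. If $\tau\ge1$, the term $C\log N$ already gives (7). So assume $\tau<1$.

**Step 2: directions and links.** After the queries of round $k$ are submitted, choose a unit vector $e_k$ orthogonal to all queries so far and to $e_1,\dots,e_{k-1}$. After the output, add a fictitious round $K+1$ in which every batch counts as read. Choose $e_{K+1}$ in the same way, and also orthogonal to the output. The assumed dimension suffices. Write $x(k)=\langle x,e_k\rangle$.

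Let $k_1<\dots<k_{r_t+1}=K+1$ be the rounds in which batch $t$ is read. We suppress the dependence on $t$. We define numbers $m_t(k)\ge0$, with $m_0(k)=0$, which will be the coordinates of the serial trajectory. Write $m_j=m_t(k_j)$.

Batch $t$ has *links* $j=1,\dots,J$. Here $J$ is the first index with $m_j<\tau$, or $j=N$, or $j=r_t+1$. A link $j<J$ is *live* if $m_j<1$ and *saturated* otherwise. Each link has a push $\pi_j\ge0$, and each link $j<J$ passes on a number $B_j\in(0,1]$.

The last link has push $\pi_J=(\sqrt{B_{J-1}}-\tau)_+$ if $m_J<\tau$, and $\pi_J=0$ otherwise. It sets $m_{t+1}(k_J)=m_J+c\pi_J$. Live links are treated below. All remaining coordinates keep $m_{t+1}(k)=m_t(k)$.

*The Lipschitz maps.* Put $B_0=1$. For $j<J$, put $B_j=(1-\zeta)^2\min\{m_j,1\}^2$. A live link has $\pi_j=\sqrt{B_{j-1}}$ and $m_{t+1}(k_j)=m_j+c\pi_j$. A saturated link has $\pi_j=0$. Define

$$g_t(x)=-c\,\pi_1e_{k_1}-c\sum_{j=2}^J\operatorname{clip}_{[0,\pi_j]}\big(x(k_{j-1})\big)\,e_{k_j}. \tag{8}$$

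This map is $c$-Lipschitz and has norm at most $\sqrt N$.

*The gradient maps.* Put $\beta=\beta(\theta)$, $\omega=c/h\in[\frac12,1]$ and $B_0=\beta/(4N)$. For $j<J$, let $\tilde m_j=m_j$ on live links and $\tilde m_j=\omega m_j$ on saturated links. Put $\varrho_j=B_{j-1}/\tilde m_j^2$. Define $o_j$, $\pi_j\ge0$ and $B_j$ by

$$o_j=\min\{\varrho_j,\beta\}\,\tilde m_j,\qquad(o_j+\pi_j)(\tilde m_j+\pi_j)=B_{j-1},\qquad B_j=(1-3\zeta)\,o_j(\tilde m_j-o_j). \tag{9}$$

Then $B_j\le B_{j-1}$ and $o_j+\pi_j\le1$. A saturated link has $\varrho_j\le\beta/N$, and hence $\pi_j=0$. A live link sets $m_{t+1}(k_j)=\alpha m_j+h\pi_j$.

Put $o_J=0$, and let

$$a_j=o_je_{k_j}+\sum_{i\le j}\pi_ie_{k_i},\qquad\lambda_j=\sum_{i<j}o_i(o_i+\pi_i).$$

Let $H(0)=0$ and $H'=\operatorname{clip}_{[-6,6]}$. Define

$$\Theta(y)=\max_{j\le J}\Big(-\langle a_j,y\rangle-\frac{\lambda_j}\omega\Big)-(1-\omega)\sum_{j\text{ live}}H\big(y(k_j)\big),$$

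$$\varphi_t(x)=c\min_y\Big(\Theta(y)+\tfrac12\|x-y\|^2\Big).$$

The function $\Theta+\frac12\|\cdot\|^2$ is $\omega$-strongly convex, so its conjugate is convex and $(1/\omega)$-smooth. Since $\varphi_t/c$ equals $\frac12\|\cdot\|^2$ minus that conjugate, the curvature of $\varphi_t$ lies in $[c-c/\omega,\,c]=[-\ell,c]$.

Moreover, $g_t(x)=c(x-y)$, where the minimizer $y$ is characterized by

$$y-(1-\omega)\sum_{j\text{ live}}H'\big(y(k_j)\big)e_{k_j}=x+\bar a . \tag{10}$$

Here $\bar a$ is a convex combination of those $a_j$ that minimize the score $Q_j=\omega\langle a_j,y\rangle+\lambda_j$. In particular, $\|g_t\|\le\sqrt N+3\sqrt N$.

In both constructions, $m_t(k)$ is nondecreasing in $t$ and at most $4$.

**Step 3: the adversary can answer online.** In round $k$, process the batches in increasing order of $t$. This determines all the numbers $m_t(k)$ and all links belonging to round $k$, without reference to later rounds.

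A query $x$ in round $k_j$ has $x(k_i)=0$ for $i\ge j$. We claim that its answer depends only on links $1,\dots,j$. This is clear for $j\ge J$, and it is immediate for (8).

For the gradient maps with $j<J$, let $y$ be the minimizer obtained when only links $1,\dots,j$ are kept in $\Theta$. By (10), $y(k_i)=0$ for $i>j$, and $0\le\omega y(k_j)\le o_j+\pi_j$. So for $i>j$,

$$Q_i-Q_j=-o_j\,\omega y(k_j)+\lambda_i-\lambda_j\ge0 .$$

Thus $y$ satisfies (10) for the full $\Theta$, with the same objective value. All answers are therefore consistent with the final instance, and the output $\hat w$ is a $\delta$-root of it.

**Step 4: the maps near the trajectory.** Call $x$ *close at time $t$* if $|x(k)-m_t(k)|\le\zeta\max\{m_t(k),\tau\}$ for every $k$. We claim that every such $x$ satisfies

$$-g_t(x)(k)=m_{t+1}(k)-m_t(k)+\ell\,\big(x(k)-m_t(k)\big)\,\mathbf 1\{k=k_j\text{ for a live }j\}, \tag{11}$$

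where $\ell$ is read as $0$ for Lip. For (8), this holds because $x(k_{j-1})\ge\sqrt{B_{j-1}}\ge\pi_j$ for $2\le j\le J$.

For the gradient maps, form $y$ from $x+a_J$ by dividing its live coordinates by $\omega$. Those coordinates then lie in $[0,6]$, so (10) holds with $\bar a=a_J$. It remains to check that $Q_J$ is the least score.

Let $\tilde x_j=x(k_j)$ on live links and $\tilde x_j=\omega x(k_j)$ on saturated links. Then $|\tilde x_j-\tilde m_j|\le\zeta\tilde m_j$. For $j<J$,

$$Q_j-Q_J=o_j(\tilde x_j-o_j)-\sum_{j<i<J}\big[\pi_i(\tilde x_i+\pi_i)+o_i(o_i+\pi_i)\big]-\omega\pi_J\big(x(k_J)+\pi_J\big).$$

Since $o_j\le\tilde m_j/2$, the first term is at least $(1-2\zeta)o_j(\tilde m_j-o_j)\ge(1+\zeta)B_j$. By (9),

$$\pi_i(\tilde m_i+\pi_i)+o_i(o_i+\pi_i)=B_{i-1}-o_i(\tilde m_i-o_i)\le B_{i-1}-B_i .$$

So the $i$th bracket is at most $(1+\zeta)(B_{i-1}-B_i)$. The last subtracted term is at most $\pi_J(2\tau+\pi_J)\le B_{J-1}$. The subtracted terms therefore total at most $(1+\zeta)B_j$, which proves $Q_j\ge Q_J$. Now $g_t(x)=c(x-y)$ gives (11).

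**Step 5: every $\delta$-root follows the trajectory.** Let $v_t=-\sum_{u<t}g_u(\hat w_u)$, so that $\|\hat w_t-v_t\|\le\delta$. We show by induction that

$$|v_t(k)-m_t(k)|+\delta\le\zeta\max\{m_t(k),\tau\}\quad\text{for all }k .$$

This holds at $t=0$. If it holds at time $t$, then $\hat w_t$ is close and (11) applies. On a live coordinate, the left side grows by a factor of at most $1+\ell$, and the right side grows by at least that factor. On any other coordinate, the left side is unchanged and the right side does not decrease.

So $\hat w_t$ is close at every time $t$. Since $\hat w_t(K+1)=0$, it follows that $m_t(K+1)<\tau$ for all $t$. Hence every batch with $r_t<N$ has $m_J<\tau$.

**Step 6: the potential.** Let

$$\Phi_t=\sum_{k=1}^{K+1}\log\frac{\max\{m_t(k),\tau\}}\tau .$$

It is nondecreasing, with $\Phi_0=0$ and $\Phi_T\le(K+1)\log(4/\tau)\le(K+1)\Lambda$.

Let $\Delta_j$ be the increase caused by link $j$ of batch $t$. We claim that

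$$\Delta_j\ge\frac A2\log\frac{B_{j-1}}{B_j}-P-\frac1N\qquad(j<J). \tag{12}$$

Define $u=\log(\sqrt{B_{j-1}}/\min\{m_j,1\})$ for Lip, and $u=\frac12\log\frac{B_{j-1}}{o_j(\tilde m_j-o_j)}$ for Grad. In both cases, $\frac12\log(B_{j-1}/B_j)\le u+\frac1{2N}$. There are four cases.

- **Saturated.** Here $\Delta_j=0$. For Lip, $u\le0$. For Grad, $u=-\frac12\log(1-\varrho_j)\le\frac1{2N}$.
- **Live, Lip.** Here $\Delta_j=\chi(u)$.
- **Live, Grad, $\varrho_j>\beta$.** By (9), $\pi_j=\kappa_\beta(u)m_j$. So $\Delta_j=\chi_\beta(u)$.
- **Live, Grad, $\varrho_j\le\beta$.** Here $e^{2u}\le1/(1-\beta)$, so $\kappa_\beta(u)\le0$. Thus $\Delta_j=\log\alpha\ge\chi_\beta(u)$.

Together with (5), $A\le1$ and $P\ge0$, these cases prove (12).

If $m_J<\tau$, we also have

$$\Delta_J\ge A\log\frac{c\sqrt{B_{J-1}}}{2\tau}.$$

Indeed, when the logarithm is positive, $\pi_J\ge\sqrt{B_{J-1}}/2$. Otherwise the bound is trivial.

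Summing over the links, the $B_j$ telescope. Every batch with $r_t<N$ therefore satisfies

$$\Phi_{t+1}-\Phi_t\ge A\log\frac{c\sqrt{B_0}}{2\tau}-Pr_t-1\ge A\Lambda-C\log N-Pr_t .$$

At most $T\bar r/N$ batches have $r_t\ge N$. Summing over $t$ gives

$$(K+1)\Lambda\ge T\Big[\Big(1-\frac{\bar r}N\Big)A\Lambda-C\log N-P\bar r\Big].$$

Since $K\le T/s$, $\Lambda\le T$ and $\bar r\le r_0$, this proves (7) after enlarging $C$.

**Step 7: choosing $\theta$ and $N$.** For (b), take $\theta=\theta_s$. Then $P=\theta_s(A-1/s)>0$. Take $N=\lceil\Lambda^2\rceil$. Either $r>\Lambda/\theta_s$, or $\Lambda r_0/N=O(1)$ and (7) gives $r\ge\Lambda/\theta_s-O(\log\Lambda)$.

For (c), take a maximizer of $\theta/\chi(\theta)$. Then $P=0$ and $A=1/s^*>1/s$. Take $N=\lceil2r_0/(A-1/s)\rceil+2$. Now (7) gives $\log N=\Omega(\Lambda)$, and hence $r_0\ge\varepsilon^{-1/C}$ for small $\varepsilon$. ∎

### A.5 Proof of Theorem 4.5

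**Step 1: the instance.** Fix a smooth function $\psi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a vector $y$ and a scalar $\lambda$, put $\Theta(y,\lambda)=\lambda\,\psi(\|y\|^2+\lambda^2)$. Its gradient and Hessian are bounded by an absolute constant $C_1\ge1$ in every dimension.

Put $a_1=1/(2C_1)$. For $j\ge2$, put

$$b_j=\tfrac12\mu\sqrt m\,a_{j-1},\qquad a_j=\frac{c\,b_j}{2C_1}.$$

With $C=4C_1$, we have $a_j/a_{j-1}=\mu c\sqrt m/C\le\frac12$. The theorem is trivial if $\mu a_1/2<\varepsilon$. Otherwise, let $J$ be the largest index with $\mu a_J/2\ge\varepsilon$. Then

$$J\ge\frac{\Lambda-\log(C/\mu)}{\log\big(C/(\mu c\sqrt m)\big)} .$$

Give each pair $(t,j)$, with $0\le t<T$ and *level* $1\le j\le J$, its own block of $D$ coordinates. In that block, choose an independent uniform vector $e_{t,j}\in\{\pm D^{-1/2}\}^D$.

Let $w_t$ be the trajectory that the optimizer produces from $w_0=0$ when its input at step $t$ is $-\sum_ja_je_{t,j}$. Block $(u,j)$ of $w_t$ is zero for $t\le u$. For $t>u$ it equals $q\,e_{u,j}$, where the scalar $q=q(t,u,j)\ge\mu a_j$ does not depend on the signs.

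Let $\Pi_{t,j}$ project onto the blocks $(u,j-1)$ with $u<t$. Define

$$\varphi_t(x)=-a_1\langle e_{t,1},x\rangle-\sum_{j=2}^Ja_jb_j\,\Theta\Big(\frac{\Pi_{t,j}(x-w_t)}{b_j},\frac{\langle e_{t,j},x\rangle}{b_j}\Big).$$

The terms involve disjoint blocks. So the Hessian has norm at most $C_1\max_j a_j/b_j\le c$, and the gradient has norm at most $C_1\sum_ja_j\le1$.

If $\|x-w_t\|\le\varepsilon$, then $\nabla\varphi_t(x)=-\sum_ja_je_{t,j}$, because $\varepsilon\le b_j/2$. By induction on $t$, every $\varepsilon$-root therefore satisfies $\|\hat w_t-w_t\|\le\varepsilon$ for all $t$.

**Step 2: guessing.** Say that $x$ *guesses* $(t,j)$ if its block $x_{t,j}$ satisfies $\langle x_{t,j},e_{t,j}\rangle>\frac12\|x_{t,j}\|$. If $x$ does not guess $(t,j)$, then $\|x_{t,j}-qe_{t,j}\|>q/2$ for every $q>0$. We use three facts.

- The last entry $\hat w_T$ of an $\varepsilon$-root guesses every pair.
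- If $x$ fails to guess at least $m$ of the pairs $(u,j-1)$ with $u<t$, then term $j$ of $\varphi_t$ vanishes near $x$.
- A point independent of $e_{t,j}$ guesses $(t,j)$ with probability at most $4/D$, by Chebyshev's inequality.

**Step 3: exposure.** Initially no pair is exposed. In each round, after the queries are fixed, do the following.

1. At every level, expose the first $m$ unexposed pairs in order of $t$, or all of them if fewer remain.
2. For each batch read in this round, expose its lowest remaining level, if there is one.

The exposed levels of a batch always form an initial segment. To see this for rule 1, note that a batch unexposed at one level is unexposed at all higher levels. So if $(t,j)$ is among the first $m$ unexposed pairs of its level, the same holds for every unexposed $(t,i)$ with $i<j$.

Simulate the oracle as follows. In a read of batch $t$, drop each term $j\ge2$ for which at least $m$ pairs $(u,j-1)$, $u<t$, were unexposed at the start of the round.

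If term $j\ge2$ is kept, then after rule 1 all pairs $(u,j-1)$ with $u\le t$ are exposed. After rule 2, the pairs $(t,j)$ and $(t,1)$ are exposed as well. Thus the simulated answers depend only on exposed vectors, and the unexposed vectors remain uniform given the simulated history.

With probability at least $1-4(rT+1)TJ/D$, no query guesses a pair that was unexposed at the start of its round, and $\hat w_T$ guesses no pair that is unexposed at the end. For large $D$ this probability exceeds $\frac12$. On this event, Step 2 shows that the simulated and real runs coincide.

The real run succeeds with probability at least $\frac23$, so both events occur in some outcome. In that outcome all $TJ$ pairs are exposed. Rule 1 exposes at most $(T/s)mJ$ pairs in total, and rule 2 at most $rT$. Hence $r\ge(1-m/s)J$. ∎

### A.6 Proof of Theorem 4.6

Since $\mathrm{Grad}(c,c)\subset\mathrm{Lip}(c)$, it suffices to prove the lower bound on the former and the upper bound on the latter. Note that $\vartheta\ge\frac12\log s$. Below, $o_s(1)$ tends to zero as $s\to\infty$, uniformly over $c\le1/(16s)$.

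**Lower bound.** Apply Theorem 4.5 with $\mu=1$ and $m=\lceil s/\log s\rceil$. The denominator there is $\vartheta+O(\log\log s)=(1+o_s(1))\vartheta$, and $m/s=o_s(1)$.

**The corrector.** Put $z=1+1/(4s)$, $n=\lceil2\vartheta\rceil$ and $p'=\lceil p/n^2\rceil$. Run $n$ sweeps of (3), reading the whole window only in the first. In each later sweep $k$, draw slots $t_1,\dots,t_{p'}$ independently and uniformly. Replace $g(x^k)$ by the unbiased estimate

$$g(x^0)+\frac p{p'}\sum_{i=1}^{p'}\big(g_{t_i}(x^k_{t_i})-g_{t_i}(x^0_{t_i})\big)\mathbf 1_{t_i},$$

where $\mathbf 1_t$ places a vector in slot $t$.

For a sequence $y$ supported on one slot, $\|S(I-S)^{-1}y\|_z^2\le\|y\|_z^2/(z^2-1)$. So the conditional variance of $x^{k+1}$ is at most $V\|x^k-x^0\|_z^2$, where

$$V=\frac{n^2c^2}{z^2-1}\le2n^2e^{-2\vartheta}.$$

The conditional mean of $x^{k+1}$ is an exact sweep, which contracts by $c/(z-1)\le\frac14$. Hence $E_k=\mathbb E\|x^k-w^*\|_z^2$ satisfies

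$$E_{k+1}\le\big(\tfrac1{16}+2V\big)E_k+2VE_0 .$$

For large $s$ we have $2V\le\frac3{16}$, and so $E_n\le(4^{-n}+\frac83V)E_0$. The corrector therefore has factor $\nu=3ne^{-\vartheta}$.

**Sliding.** Here $z^2-1\ge2(z-1)$ and $z^2-\alpha^2\ge\frac32(z-1)$, which gives $\Gamma\le2$. Take

$$b=\Big\lfloor\frac{\vartheta-\log(12n)}{\log z}\Big\rfloor .$$

Then $\Gamma z^b\nu\le\frac12$ and $b\log z=(1-o_s(1))\vartheta$. Since $\log z\le1/(4s)$, we also have $b\ge\frac32s(n+1)$ for large $s$.

Let $p$ be the least positive multiple of $b$ with $p^2z^{b-p}\le\varepsilon/\sqrt{3T}$. By Theorem 4.3, Markov's inequality and a union bound, the output is an $\varepsilon$-root with probability at least $\frac23$.

In the stated limit, with $c$ and $s$ fixed, $p=(1+o(1))\Lambda/\log z=o(T)$. There are therefore $(1+o(1))T/b$ stages. Each takes $n+1$ rounds, so the total is eventually at most $T/s$. Each stage makes at most $p(1+1/n)+n+b$ reads. Thus

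$$r\le(1+o(1))\Big(1+\frac1n\Big)\frac\Lambda{b\log z}=(1+o(1))(1+o_s(1))\frac\Lambda\vartheta .$$

Choosing $s_0$ large enough completes the proof. ∎
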